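\documentclass[journal,draftcls,onecolumn,letterpaper,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\newcommand{\mB}{\bm{B}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\DeclareMathOperator{\Tr}{\mathsf{Tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Optimum Sequential Estimation of Linear Regression Parameters in Every Dimension}
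\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential estimation of $n$ regression coefficients from i.i.d.\ random regressors is studied, with the goal of minimizing the average sample number under a constraint on the mean squared error. Y{\i}lmaz, Moustakides and Wang proved that a threshold rule is optimum for $n=1$, and left the vector case to a numerical dynamic program in $n(n+1)/2$ variables. We show that, for {\em every} $n$, the optimum rule thresholds a single convex function of the error covariance, and that under Gaussian noise it is minimax among all sequential procedures. If the regressors have finite second moments, then from an almost surely finite time on this function is {\em exactly} equal to an explicit one, the expected gain from one more sample. For sub-Gaussian regressors with condition number $\kappa$, thresholding the explicit gain costs at most $4N e^{-N/(A\kappa)}$ samples more than the optimum once the nominal sample size $N$ exceeds $An\kappa$, where $A$ depends only on the sub-Gaussian constant. For Gaussian regressors with $\kappa\geq2$ this exponent has the right order. In contrast, for Gaussian regressors and $n\geq2$, every threshold on the conditional mean squared error loses at least a constant times $1/N$.
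\end{abstract}

\section{Introduction}

We consider the problem of deciding when to stop collecting data for the estimation of an unknown vector $X\in\bR^n$ in the model
\begin{equation}
\label{eq:model}
 y_t=H_t^TX+w_t,\quad t=1,2,\ldots,
\end{equation}
where the response $y_t$ and the random regressor $H_t\in\bR^n$ are observed, and $w_t$ is noise. The model describes, for instance, channel estimation from random pilots and system identification from random inputs. The information carried by a given number of samples is then random, so the sample size should adapt to the regressors. The classical objective is to minimize the average sample number subject to a bound $C$ on the mean squared error (MSE).

Stopping on the observed Fisher information was studied by Grambsch \cite{Grambsch83} and, in continuous time, by Fellouris \cite{Fellouris12}. The work closest to ours is that of Y{\i}lmaz, Moustakides and Wang \cite{YMW}. Their main theorem \cite[Theorem 1]{YMW} states that for $n=1$ a threshold on the Fisher information is optimum among the stopping times that depend only on the regressors. For $n\geq2$ they obtain a Bellman equation in $n(n+1)/2$ variables, solve it on a grid for $n=2$, and conclude that it is intractable for moderate $n$. They then pass to a stricter constraint, imposed conditionally on the regressors, for which a threshold on the conditional MSE is optimum. The later work \cite{YLW} also uses the conditional formulation. We know of no solution of the original problem for $n\geq2$.

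Explicit solutions of multidimensional stopping problems are typically found in the {\em monotone case} of Chow and Robbins \cite{CRS}, where it suffices to look one step ahead; see Christensen and Irle \cite{CI}. The MSE does not fit this pattern, because one observation can increase the value of the next \cite{Chamon17}. Krishnamurthy {\em et al.} \cite{KBGM} obtain monotone policies on covariance matrices for log-determinant costs, and point out that their monotonicity property fails in general for the trace. Outside the monotone case, the usual guarantees for simple rules are asymptotic. In Bayes sequential estimation, the rules of Bickel and Yahav \cite{BY} are optimum to first order, and in one-parameter exponential families they lose $o(1)$ samples \cite{Woodroofe81}.

In this paper we extend \cite[Theorem 1]{YMW} to all dimensions and make the optimum rule explicit outside a rare event.
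\begin{enumerate}
\item For every $n$, with no moment assumption, the optimum rule thresholds a convex index $\nu$ of the error covariance. With finite second moments, $\nu$ eventually {\em equals} the explicit one-step gain $g$ along almost every path, and an explicit inequality certifies this online. Under Gaussian noise the rule is minimax among all estimators and all stopping times, including those that use the responses (Theorem \ref{thm:main}).
\item The rule that always thresholds $g$ loses $o(1)$ samples if $\Exp\|H_1\|^{8/3}<\infty$. For sub-Gaussian regressors its loss is exponentially small, by a bound that holds from sample sizes linear in $n$ (Theorem \ref{thm:upper}).
\item For Gaussian regressors with condition number at least $2$, the exponent in that bound is sharp up to a constant factor. For any Gaussian regressors with $n\geq2$, the loss of the conditional rule of \cite{YMW} is at least of the order of the reciprocal sample size, however its threshold is tuned (Theorem \ref{thm:lower}).
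\end{enumerate}
The index is the ratio introduced by Gittins \cite{Gittins79}, here without discounting. Its convexity follows from the known concavity of the Riccati recursion, e.g., \cite{Sinopoli04}. The new step is the exact evaluation of the index. Although $g$ is not monotone, it is convex. Hence its maximum over all covariances below the current one is attained either at the current one or at a {\em singular} matrix, and a singular matrix forfeits the gain from an entire direction.

Section \ref{sec:back} states the problem and the standard facts we use. Section \ref{sec:opt} derives the optimum rule, Section \ref{sec:explicit} analyzes the explicit rule, and Section \ref{sec:conc} concludes. Matrices are set in boldface, $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm.

\section{Background}
\label{sec:back}

The regressors are independent copies of a vector $H$ whose law is known and is not concentrated on a proper subspace. The noise is i.i.d.\ and independent of the regressors, with mean zero and known variance $\sigma^2$. Replacing $C$ by $C/\sigma^2$, we take $\sigma=1$. Let
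\[
 \mU_t\triangleq\sum_{p=1}^tH_pH_p^T,\qquad \mP_t\triangleq\mU_t^{-1}.
\]
While $\mU_t$ is singular, every statistic of $\mP_t$ is given the value $+\infty$. Given the regressors, the least squares (LS) estimator $\mP_t\sum_{p\leq t}H_py_p$ is unbiased with covariance $\mP_t$, and
\begin{equation}
\label{eq:RLS}
 \mP_{t+1}=\mP_t-\frac{\mP_tH_{t+1}H_{t+1}^T\mP_t}{1+H_{t+1}^T\mP_tH_{t+1}}.
\end{equation}
Thus $\{\mP_t\}$ is a Markov chain that decreases in the order $\preceq$. Under $\Exp_{\mP}$ the chain is started at $\mP\succ0$, so that $\mP_t=(\mP^{-1}+\mU_t)^{-1}$.

The problem of \cite{YMW} is
\begin{equation}
\label{eq:problem}
 N^*\triangleq\inf_{\cT}\ \Exp[\cT]\quad\text{s.t.}\quad\Exp[\Tr\mP_{\cT}]\leq C.
\end{equation}
We allow stopping times of any filtration $\{\cG_t\}$ such that $H_t$ is $\cG_t$-measurable and $H_{t+1}$ is independent of $\cG_t$. The rules we construct use only the regressors and one coin toss, and for such rules $\Exp[\Tr\mP_{\cT}]$ is the MSE of the LS estimator.

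Our assumption on $H$ gives
\[
 a_0\triangleq\lmin\Big(\Exp\Big[\frac{HH^T}{1+\|H\|^2}\Big]\Big)>0.
\]
For any $a>0$, the law of large numbers then provides $k$ with $\Pro(\mU_k\succeq a\mI)\geq1/2$. Splitting time into blocks of length $k$ shows that the first time $\mU_t\succeq a\mI$ has finite mean. Let $\cT_\infty$ be the first time $\mU_t$ is invertible, and $C_{\max}\triangleq\Exp[\Tr\mP_{\cT_\infty}]\in(0,\infty]$. If $C\geq C_{\max}$, then $\cT_\infty$ solves \eqref{eq:problem}. We therefore assume $0<C<C_{\max}$ throughout.

For a sampling cost $c>0$ define
\[
 L_c(\cT)\triangleq\Exp[c\cT+\Tr\mP_{\cT}],\qquad L_c^*\triangleq\inf_{\cT}L_c(\cT),\qquad
 W_c(\mP)\triangleq\sup_{\cT\geq0}\Exp_{\mP}[\Tr\mP-\Tr\mP_{\cT}-c\cT],
\]
where $\cT$ has finite mean. We use the basic theorem on stopping a Markov chain with a bounded terminal cost and a constant sampling cost \cite[Ch.~2]{Shiryaev08}, \cite[Ch.~5]{CRS}. It says that $W_c$ is measurable and does not depend on the choice of $\{\cG_t\}$, and that the supremum is attained at the first time $W_c(\mP_t)=0$. By the strong Markov property, if $\cS\leq\cT$ have finite means and $\mP_{\cS}$ is finite, then
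\begin{equation}
\label{eq:markov}
 \Exp\big[\Tr\mP_{\cS}-\Tr\mP_{\cT}-c(\cT-\cS)\,\big|\,\cG_{\cS}\big]\leq W_c(\mP_{\cS}),
\end{equation}
with equality when $\cT$ is the first $t\geq\cS$ with $W_c(\mP_t)=0$.

When $\Exp\|H\|^2<\infty$ we write
\[
 \mS\triangleq\Exp[HH^T],\quad\kappa\triangleq\|\mS\|\|\mS^{-1}\|,\quad m\triangleq\Tr\mS^{-1},\quad
 N\triangleq\frac mC,\quad q(\mP)\triangleq\Tr(\mP\mS\mP).
\]
The trace of the inverse is convex, so Jensen's inequality and Wald's identity give
\begin{equation}
\label{eq:JW}
 \Exp\big[\Tr(\mU+\mU_{\cT})^{-1}\big]\geq\Tr\big(\mU+\Exp[\cT]\mS\big)^{-1},\qquad\mU\succeq0.
\end{equation}
In particular $N^*\geq N$, and we call $N$ the {\em nominal sample size}. Finally, let $\mu\triangleq\sup_{V\neq0}\Exp[(V^TH)^4]/(V^T\mS V)^2$. If $\mu<\infty$, spectral decomposition and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:mu}
 \Exp\big[(H^T\mM H)(H^T\mM'H)\big]\leq\mu\Tr(\mM\mS)\Tr(\mM'\mS),\qquad\mM,\mM'\succeq0.
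\end{equation}

\section{Optimum Sequential Estimation}
\label{sec:opt}

\subsection{The One-Step Gain and the Index}

Define the {\em one-step gain} for $\mP\succeq0$, and the {\em index} for $\mP\succ0$, by
\begin{equation}
\label{eq:def}
 g(\mP)\triangleq\Exp\Big[\frac{\|\mP H\|^2}{1+H^T\mP H}\Big],\qquad
 \nu(\mP)\triangleq\sup_{\cT\geq1}\frac{\Exp_{\mP}[\Tr\mP-\Tr\mP_{\cT}]}{\Exp_{\mP}[\cT]},
\end{equation}
where $\cT$ ranges over the stopping times of the regressors that have finite mean. The definitions give
\begin{equation}
\label{eq:Wnu}
 W_c(\mP)=0\iff\nu(\mP)\leq c,\qquad\text{and}\qquad W_c(\mP)\geq\nu(\mP)-c.
\end{equation}
By \eqref{eq:RLS} and Tonelli's theorem, for finite stopping times $\cS\leq\cT$ with $\mP_{\cS}$ finite,
\begin{equation}
\label{eq:gain}
 \Exp[\Tr\mP_{\cS}-\Tr\mP_{\cT}]=\Exp\Big[\sum_{\cS\leq t<\cT}g(\mP_t)\Big].
\end{equation}
With finite second moments, dominated convergence gives
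\begin{equation}
\label{eq:limit}
 t^2g(\mP)\to q(\mQ)\qquad\text{as }t\to\infty\text{ and }t\mP\to\mQ.
\end{equation}
Moreover $g\leq q$, and $q(\mP)^2\leq g(\mP)\,\Exp[\|\mP H\|^2(1+H^T\mP H)]$ by Cauchy--Schwarz. If $\mu<\infty$, then \eqref{eq:mu} yields
\begin{equation}
\label{eq:gq}
 \frac{q(\mP)}{1+\mu\Tr(\mP\mS)}\leq g(\mP)\leq q(\mP).
\end{equation}
The following lemma is the key to evaluating the index.

\begin{lem}
\label{lem:index}
The functions $g$ and $\nu$ are convex. For $\mP\succ0$,
\begin{equation}
\label{eq:sandwich}
 a_0\min\{\|\mP\|,\|\mP\|^2\}\leq g(\mP)\leq\nu(\mP)\leq\max_{\mPi}g(\mP^{1/2}\mPi\mP^{1/2})\leq\Tr\mP,
\end{equation}
where $\mPi$ ranges over the orthogonal projections. If $\Exp\|H\|^2<\infty$, then
\begin{equation}
\label{eq:cert}
 \nu(\mP)\leq\max\{g(\mP),b(\mP)\},\qquad b(\mP)\triangleq\|\mP^{1/2}\mS\mP^{1/2}\|\,\big(\Tr\mP-\lmin(\mP)\big).
\end{equation}
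\end{lem}

\begin{IEEEproof}
The map $(V,s)\mapsto\|V\|^2/s$ is convex for $s>0$, and $(\mP H,1+H^T\mP H)$ is affine in $\mP$. Hence $g$ is convex. With $\mH_t=[H_1,\ldots,H_t]^T$, the matrix inversion lemma gives
\[
 V^T(\mP^{-1}+\mU_t)^{-1}V=\min_{G\in\bR^t}\big\{(V-\mH_t^TG)^T\mP(V-\mH_t^TG)+\|G\|^2\big\},
\]
which is concave in $\mP$. So each ratio in \eqref{eq:def} is convex in $\mP$, and so is their supremum $\nu$.

Let $V$ be a unit eigenvector of $\mP$ for the eigenvalue $p=\|\mP\|$. Then $\|\mP H\|^2\geq p^2(V^TH)^2$ and $1+H^T\mP H\leq\max\{1,p\}(1+\|H\|^2)$, which proves the first inequality in \eqref{eq:sandwich}. The second follows by taking $\cT=1$. For the third, \eqref{eq:gain} and $\mP_t\preceq\mP$ give
\begin{equation}
\label{eq:order}
 \nu(\mP)\leq\sup_{0\preceq\mQ\preceq\mP}g(\mQ).
\end{equation}
Any such $\mQ$ is $\mP^{1/2}\mM\mP^{1/2}$ with $0\preceq\mM\preceq\mI$. The eigenvalues of $\mM$ form a point of $[0,1]^n$, so $\mM$ is a convex combination of orthogonal projections. Convexity of $g$ now gives the third inequality. The fourth holds because $g(\mQ)\leq\|\mQ\|$.

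Finally, let $\mB=\mP^{1/2}\mS\mP^{1/2}$. The projection $\mPi=\mI$ contributes $g(\mP)$ to the maximum. Any other projection has rank at most $n-1$, and
\[
 g(\mP^{1/2}\mPi\mP^{1/2})\leq q(\mP^{1/2}\mPi\mP^{1/2})=\Tr(\mPi\mP\mPi\mB)\leq\|\mB\|\Tr(\mPi\mP)\leq b(\mP).
\]
This proves \eqref{eq:cert}.
\end{IEEEproof}

We next identify large regions on which $\nu=g$. Call $\mP$ {\em $(\epsilon,t)$-regular} if $(1-\epsilon)t\mS\preceq\mP^{-1}\preceq(1+\epsilon)t\mS$. Let $\tau_\epsilon$ be the smallest integer such that $\mP_t$ is $(\epsilon,t)$-regular for all $t\geq\tau_\epsilon$. It is almost surely finite by the strong law of large numbers.

\begin{lem}
\label{lem:exact}
Let $\Exp\|H\|^2<\infty$.
\begin{enumerate}
\item[(i)] There are $\epsilon\in(0,1)$ and $t_0$ such that $b(\mP)<g(\mP)=\nu(\mP)$ whenever $\mP$ is $(\epsilon,t)$-regular and $t\geq t_0$.
\item[(ii)] If $\mu<\infty$, then $\nu(\mP)=g(\mP)$ whenever $\mP$ is $(\epsilon,t)$-regular with $\epsilon=1/(20\sqrt\kappa)$ and $t\geq40\mu n\kappa$.
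\item[(iii)] If $\mu<\infty$ and $\mS=\mI$, then $\nu(\mP)=g(\mP)$ whenever $\lmin(\mP)\geq3\mu\|\mP\|\Tr\mP$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(i) As $t\to\infty$ and $t\mP\to\mS^{-1}$, we have $t^2g(\mP)\to m$ by \eqref{eq:limit}, whereas $t^2b(\mP)\to m-\lmin(\mS^{-1})<m$. Apply \eqref{eq:cert}.

(ii) Put $Z=\mP^{1/2}H$, $\mB=\Exp[ZZ^T]$ and $\mD=\Exp[ZZ^T/(1+\|Z\|^2)]$, so that $g(\mP)=\Tr(\mP\mD)$. Regularity gives
\[
 \|t\mB-\mI\|\leq\frac{\epsilon}{1-\epsilon},\qquad\|\mB\|^2\leq\frac2{t^2},\qquad\|\mP\|\leq2\kappa\lmin(\mP).
\]
By \eqref{eq:mu}, $0\preceq\mB-\mD\preceq\mu n\|\mB\|^2\mI$. Hence
\[
 \|t\mD-\mI\|\leq\frac{\epsilon}{1-\epsilon}+\frac{2\mu n}{t}\leq\frac1{8\sqrt\kappa}.
\]
Let $\mPi$ be a projection, and write $\mPi'=\mI-\mPi=\sum_{i=1}^rV_iV_i^T$ with orthonormal $V_i$. We have
\[
 g(\mP^{1/2}\mPi\mP^{1/2})=\Exp\Big[\frac{Z^T\mPi\mP\mPi Z}{1+\|\mPi Z\|^2}\Big],\qquad
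 \frac1{1+\|\mPi Z\|^2}\leq\frac1{1+\|Z\|^2}+\|\mPi'Z\|^2.
\]
So \eqref{eq:mu} gives
\begin{equation}
\label{eq:diff}
 g(\mP)-g(\mP^{1/2}\mPi\mP^{1/2})\geq\Tr\big((\mP-\mPi\mP\mPi)\mD\big)-\mu r\|\mB\|^2\Tr\mP.
\end{equation}
The matrix $\mP-\mPi\mP\mPi=\mPi'\mP+\mPi\mP\mPi'$ has trace $s=\sum_iV_i^T\mP V_i\geq r\lmin(\mP)$. Its nuclear norm is at most $2\sum_i\|\mP V_i\|\leq2\sqrt{2\kappa}\,s$, because $\|\mP V_i\|^2\leq\|\mP\|V_i^T\mP V_i\leq2\kappa(V_i^T\mP V_i)^2$. The first term on the right of \eqref{eq:diff} is therefore at least $(1-\sqrt2/4)s/t\geq r\lmin(\mP)/(2t)$. The second is at most $4\mu n\kappa r\lmin(\mP)/t^2\leq r\lmin(\mP)/(10t)$. Thus \eqref{eq:diff} is nonnegative, and \eqref{eq:sandwich} gives $\nu(\mP)=g(\mP)$.

(iii) Now put $\mD=\Exp[HH^T/(1+H^T\mP H)]$. Then $g(\mP)=\Tr(\mP^2\mD)$, and $\|\mI-\mD\|\leq\mu\Tr\mP$ by \eqref{eq:mu}. Let $0\preceq\mQ\preceq\mP$ and $s=\Tr(\mP-\mQ)$. Comparing denominators as above,
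\[
 g(\mQ)\leq\Tr(\mQ^2\mD)+\Exp\big[\|\mQ H\|^2H^T(\mP-\mQ)H\big]\leq\Tr(\mQ^2\mD)+\mu s\|\mP\|\Tr\mP.
\]
The matrix $\mP^2-\mQ^2=\mP(\mP-\mQ)+(\mP-\mQ)\mQ$ has trace at least $s\lmin(\mP)$ and nuclear norm at most $2s\|\mP\|$. Hence $g(\mP)-g(\mQ)\geq s(\lmin(\mP)-3\mu\|\mP\|\Tr\mP)\geq0$. Apply \eqref{eq:order}.
\end{IEEEproof}

\subsection{The Optimum Sequential Estimator}

For $\phi\in\{g,\nu\}$ and $c>0$ let
\[
 \cT_c^\phi\triangleq\min\{t:\phi(\mP_t)\leq c\},\qquad\cT_{c-}^\phi\triangleq\min\{t:\phi(\mP_t)<c\}.
\]
A {\em $\phi$-rule at level $c$} selects one of these two times by a possibly biased coin, tossed before sampling. The coin matters only if $\phi(\mP_t)$ hits $c$ exactly. The rule is {\em calibrated} if its MSE equals $C$.

\begin{lem}
\label{lem:cal}
A $\phi$-rule $\cT$ at level $c$ has finite mean, and $\|\mP_{\cT}\|\leq p_c\triangleq\max\{c/a_0,\sqrt{c/a_0}\}$. A calibrated $\phi$-rule exists, and its level tends to $0$ as $C\to0$.
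\end{lem}

\begin{IEEEproof}
By \eqref{eq:sandwich}, the rule has stopped once $\mU_t\succeq(2n/c)\mI$, and $\phi(\mP)\leq c$ implies $\|\mP\|\leq p_c$. Let $f(c)$ be the MSE of $\cT_c^\phi$. It is positive, nondecreasing and at most $np_c$. As $c\to\infty$ it tends to $C_{\max}$, by monotone convergence.

On almost every path, $\cT_{c'}^\phi=\cT_c^\phi$ for $c'$ slightly above $c$, and $\cT_{c'}^\phi=\cT_{c-}^\phi$ for $c'$ slightly below $c$. By bounded convergence $f$ is right-continuous, and $f(c-)$ is the MSE of $\cT_{c-}^\phi$. At $c=\inf\{c':f(c')\geq C\}\in(0,\infty)$ we have $f(c-)\leq C\leq f(c)$, so a suitable coin calibrates the rule. Finally, any calibrated level satisfies $f(c/2)\leq C$, which forces $c\to0$ as $C\to0$.
\end{IEEEproof}

\begin{thm}
\label{thm:main}
Let $n\geq1$ be arbitrary.
\begin{enumerate}
\item[(a)] A calibrated $\nu$-rule solves \eqref{eq:problem}. If $c$ is its level, then $L_c^*=cN^*+C$, and the stopping region $\{\mP:\nu(\mP)\leq c\}$ is bounded and convex.
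\item[(b)] Let $\Exp\|H\|^2<\infty$. There is an almost surely finite time, not depending on $C$, from which on $\nu(\mP_t)=g(\mP_t)$. Almost surely, for all sufficiently small $c$,
\begin{equation}
\label{eq:explicit}
 \cT_c^\nu=\cT_c^g=\min\Big\{t:\ \Exp_H\Big[\frac{\|\mP_tH\|^2}{1+H^T\mP_tH}\Big]\leq c\Big\},
\end{equation}
and $\cT_{c-}^\nu=\cT_{c-}^g$. For every $c$, \eqref{eq:explicit} holds on each path with $b(\mP_{\cT_c^g})\leq c$.
\item[(c)] Let the noise be Gaussian. Let $\cS$ be any stopping time of the complete history $\{(y_t,H_t)\}$, possibly randomized, and let $\hat X$ be any estimator based on the data up to time $\cS$. If $\sup_X\Exp_X\|\hat X-X\|^2\leq C$, then $\sup_X\Exp_X[\cS]\geq N^*$. Hence the rule in (a), with the LS estimator, is minimax.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a) Let $\cS$ be a $g$-rule at level $c$, and let $L_c(\cT)<\infty$. Since $g(\mP_t)\geq c$ for $t<\cS$, \eqref{eq:gain} gives $L_c(\max\{\cT,\cS\})\leq L_c(\cT)$. It therefore suffices to minimize over $\cT\geq\cS$, and \eqref{eq:markov} yields
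\begin{equation}
\label{eq:regret}
 L_c^*=L_c(\cS)-\Exp[W_c(\mP_{\cS})].
\end{equation}
By \eqref{eq:Wnu}, the minimum is attained at the first $t\geq\cS$ with $\nu(\mP_t)\leq c$. For $\cS=\cT_c^g$ this time is $\cT_c^\nu$, because $\nu\geq g$.

For $c'<c$ we have $L_{c'}(\cT_{c'}^\nu)=L_{c'}^*\leq L_c^*$. Letting $c'\uparrow c$, Fatou's lemma shows that $\cT_{c-}^\nu$ also minimizes $L_c$. So does every $\nu$-rule $\cT^*$ at level $c$. If $\cT^*$ is calibrated and $\cT$ is feasible, then
\[
 c\,\Exp[\cT^*]+C=L_c^*\leq L_c(\cT)\leq c\,\Exp[\cT]+C,
\]
so $\cT^*$ is optimum. The properties of the region follow from Lemma \ref{lem:index}.

(b) By Lemma \ref{lem:exact}(i), $\nu(\mP_t)=g(\mP_t)$ for $t\geq\tau=\max\{\tau_\epsilon,t_0\}$. The number $\min_{t<\tau}g(\mP_t)$ is positive. If $c$ is smaller than it, none of the rules stops before $\tau$, and the claimed identities follow. The last assertion follows from $\nu\geq g$ and \eqref{eq:cert}.

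(c) We use the classical method of flat Gaussian priors, as in \cite{Wolfowitz50} for a normal mean and in \cite{Mourtada22} for regression with a fixed sample size. Assume $\sup_X\Exp_X[\cS]<\infty$. Let $c$ be the level in (a), let $0<\delta<1/p_c$, and draw $X\sim\cN(0,\delta^{-1}\mI)$ independently of the regressors and the noise.

The posterior covariance at time $t$ is $\mQ_t=(\delta\mI+\mU_t)^{-1}$, so $C\geq\Exp\|\hat X-X\|^2\geq\Exp[\Tr\mQ_{\cS}]$. The process $\{\mQ_t\}$ is the chain \eqref{eq:RLS} started at $\delta^{-1}\mI$, and $H_{t+1}$ is independent of the complete history at time $t$. With $\cR=\min\{t:\nu(\mQ_t)\leq c\}$, \eqref{eq:markov} therefore gives
\[
 c\sup_X\Exp_X[\cS]+C\geq\Exp[c\cS+\Tr\mQ_{\cS}]\geq\Exp[c\cR+\Tr\mQ_{\cR}].
\]
Since $\|\mQ_{\cR}\|\leq p_c$, we have $\mU_{\cR}=\mQ_{\cR}^{-1}-\delta\mI\succeq(1-\delta p_c)\mQ_{\cR}^{-1}$. The right side above is thus at least $(1-\delta p_c)L_c(\cR)\geq(1-\delta p_c)(cN^*+C)$. Let $\delta\to0$.
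\end{IEEEproof}

\subsubsection{Scalar case}

For $n=1$ the only projections are $0$ and $1$, so \eqref{eq:sandwich} gives $\nu=g$ everywhere, with no moment assumption. The function $g(p)=\Exp[p^2H^2/(1+pH^2)]$ is continuous and strictly increasing. Hence the optimum rule thresholds the Fisher information, which is \cite[Theorem 1]{YMW}. The coin covers the targets that no deterministic threshold meets exactly, as happens when $H=\pm1$ and $1/C$ is not an integer.

\subsubsection{Gaussian regressors and the two-dimensional case}

Let $H\sim\cN(0,\mS)$ and $\mB=\mP^{1/2}\mS\mP^{1/2}$. Writing $(1+x)^{-1}=\int_0^\infty e^{-s(1+x)}ds$ gives
\begin{equation}
\label{eq:gauss}
 g(\mP)=\int_0^\infty e^{-s}\,\frac{\Tr\big(\mP\mB(\mI+2s\mB)^{-1}\big)}{\sqrt{\det(\mI+2s\mB)}}\,ds,
\end{equation}
a one-dimensional integral for every $n$. The dome-shaped stopping surface computed numerically in \cite{YMW} corresponds to $n=2$, $\mS=\mI$, $\mu=3$ and Lagrange multiplier $1/c$. By Lemma \ref{lem:exact}(iii), that surface is exactly the level set $g(\mP)=c$ wherever $\lmin(\mP)\geq9\|\mP\|\Tr\mP$. For small $c$ the stopping region has diameter of order $\sqrt c$, and the part not covered by this condition lies within $O(c)$ of the singular matrices.

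\section{Explicit Sequential Estimation}
\label{sec:explicit}

Theorem \ref{thm:main}(b) suggests using $g$ in place of $\nu$ on every path, which removes dynamic programming altogether. In this section $\Exp\|H\|^2<\infty$, $\cS$ is a calibrated $g$-rule with level $c$, and
\[
 \Delta\triangleq\Exp[\cS]-N^*
\]
is the average number of samples that it loses to the optimum.

\subsection{A Key Bound}

\begin{pro}
\label{pro:key}
We have
\begin{equation}
\label{eq:key}
 \Delta\leq\frac1c\,\Exp\Big[\Tr\mP_{\cS}\,\Big(1-\frac{g(\mP_{\cS})}{q(\mP_{\cS})}\Big)^2\ind{\nu(\mP_{\cS})\neq g(\mP_{\cS})}\Big].
\end{equation}
\end{pro}

\begin{IEEEproof}
Since $L_c(\cS)=c\,\Exp[\cS]+C$ and $L_c^*\leq cN^*+C$, \eqref{eq:regret} gives $c\Delta\leq\Exp[W_c(\mP_{\cS})]$. Fix $\mP$ with $g(\mP)\leq c$. If $\nu(\mP)=g(\mP)$, then $W_c(\mP)=0$ by \eqref{eq:Wnu}.

In general, let $(\beta_i,V_i)$ be orthonormal eigenpairs of $\mP^{1/2}\mS\mP^{1/2}$ and $\omega_i=V_i^T\mP V_i$. Put $z=\sum_i\omega_i=\Tr\mP$ and $q=\sum_i\omega_i\beta_i=q(\mP)$. By Jensen's inequality,
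\[
 \Tr(\mP^{-1}+s\mS)^{-1}=\sum_i\frac{\omega_i}{1+s\beta_i}\geq\frac{z^2}{z+sq},\qquad s\geq0.
\]
With \eqref{eq:JW}, and writing $x_+=\max\{x,0\}$, this gives
\[
 W_c(\mP)\leq\sup_{s\geq0}\Big\{z-\frac{z^2}{z+sq}-cs\Big\}=z\big(1-\sqrt{c/q}\,\big)_+^2\leq z\big(1-g(\mP)/q\big)^2,
\]
where the last step uses $g(\mP)\leq\min\{c,q\}$.
\end{IEEEproof}

\subsection{Performance of the Explicit Rule}

Call $H$ {\em $K$-sub-Gaussian} if $\Exp\exp\big((V^TH)^2/(K^2V^T\mS V)\big)\leq2$ for all $V\neq0$. This implies $\mu\leq2K^4$. Centered Gaussian vectors and vectors of independent random signs satisfy it with an absolute constant $K$.

\begin{thm}
\label{thm:upper}
\begin{enumerate}
\item[(a)] Let $\Exp\|H\|^{2\alpha}<\infty$ with $\alpha\geq1$. As $C\to0$,
\[
 \Delta=o(N^{4-3\alpha})\ \text{ if }\alpha\leq2,\qquad\Delta=o(N^{-\alpha})\ \text{ if }\alpha\geq2.
\]
In particular, $\Delta\to0$ if $\Exp\|H\|^{8/3}<\infty$.
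\item[(b)] Let $H$ be $K$-sub-Gaussian. There is a constant $A$, depending only on $K$, such that
\[
 \Delta\leq4N\exp\Big(-\frac N{A\kappa}\Big)\qquad\text{whenever }N\geq An\kappa.
\]
\item[(c)] If in addition $\mS=\mI$, then $\Delta\leq4N\exp\big(-N^2/(An^{3/2})\big)$ whenever $N\geq An^{3/2}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Put $t_c\triangleq\sqrt{m/c}$.

(a) As $C\to0$, Lemma \ref{lem:cal} gives $c\to0$ and $\|\mP_{\cS}\|\leq p_c=O(1/t_c)$. By \eqref{eq:limit}, $t^2g(\mP_t)\to m$ almost surely. Since $\cS\to\infty$ and $g(\mP_{\cS})\leq c\leq g(\mP_{\cS-1})$, it follows that $\cS/t_c\to1$ and $t_c\Tr\mP_{\cS}\to m$. Bounded convergence gives $t_cC\to m$, that is,
\begin{equation}
\label{eq:tc}
 t_c/N\to1.
\end{equation}

Take $\epsilon$ from Lemma \ref{lem:exact}(i). Let $t_1=\lfloor at_c\rfloor$, with a constant $a>0$ so small that $\|\mS^{-1}\|/(2t_1)>p_c$ for small $c$. On $\{\tau_\epsilon\leq t_1\}$ we have $\mU_t\preceq2t_1\mS$ for all $t\leq t_1$. Hence $\cS>t_1$, and $\nu(\mP_{\cS})=g(\mP_{\cS})$ once $t_1\geq t_0$.

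The theorem of Baum and Katz \cite{BK} states that i.i.d.\ centered variables $x_i$ with $\Exp|x_1|^\alpha<\infty$ satisfy $\Pro(\sup_{s\geq t}|s^{-1}\sum_{i\leq s}x_i|>\eta)=o(t^{1-\alpha})$ for every $\eta>0$. For $\alpha=1$ this is the strong law. Applied to the entries of $HH^T-\mS$, it gives $\Pro(\tau_\epsilon>t_1)=o(t_c^{1-\alpha})$.

Let $\beta=\min\{\alpha,2\}$. Since $x/(1+x)\leq x^{\beta-1}$ for $x>0$, we have $q(\mP)-g(\mP)\leq\|\mP\|^{1+\beta}\Exp\|H\|^{2\beta}$. Also $q(\mP)\geq\lmin(\mS)\|\mP\|^2$. So $1-g/q=O(t_c^{1-\beta})$ at $\mP_{\cS}$, uniformly over paths, and \eqref{eq:key} gives
\[
 \Delta=O(t_c)\cdot O(t_c^{2-2\beta})\cdot o(t_c^{1-\alpha})=o(N^{4-2\beta-\alpha}).
\]

(b) Let $\epsilon=1/(20\sqrt\kappa)$. We first show that there is $A_1\geq40\mu$, depending only on $K$, such that
\begin{equation}
\label{eq:tail}
 \Pro(\tau_\epsilon>t)\leq e^{-t/(A_1\kappa)}\qquad\text{for all integers }t\geq A_1n\kappa.
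\end{equation}
Put $x_t=\|t^{-1}\mS^{-1/2}\mU_t\mS^{-1/2}-\mI\|$. By \cite[Theorem 5.39 and Remark 5.40]{Vershynin12}, there are $A_2,a_2>0$ depending only on $K$ such that, for all $s\geq0$,
\[
 \Pro\big(x_t>\max\{\delta,\delta^2\}\big)\leq2e^{-a_2s^2},\qquad\text{where }\delta=A_2\sqrt{n/t}+s/\sqrt t.
\]
Let $t\geq16A_2^2n/\epsilon^2$ and $x\geq\epsilon/2$. Taking $\delta=\min\{x,\sqrt x\}$ gives $\Pro(x_t>x)\leq2e^{-a_2t\epsilon x/8}$. Sample means form a reverse martingale, so $(x_t-\epsilon/2)_+$ is a reverse submartingale. Doob's inequality gives
\[
 \Pro(\tau_\epsilon>t)\leq\frac2\epsilon\,\Exp[(x_t-\epsilon/2)_+]\leq\frac{32}{a_2t\epsilon^2}\,e^{-a_2t\epsilon^2/16},
\]
which implies \eqref{eq:tail}.

Now take $A\geq128A_1$ and $t_2=\lceil\max\{2t_c,A_1n\kappa\}\rceil$. If $t\geq t_2$ and $\tau_\epsilon\leq t$, then $g(\mP_t)\leq q(\mP_t)\leq m/((1-\epsilon)t)^2<c$. Hence
\begin{equation}
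\label{eq:stopped}
 \cS\leq t\quad\text{and}\quad\mP_{\cS}\succeq\mS^{-1}/(2t)\qquad\text{on }\{\tau_\epsilon\leq t\},\ \ t\geq t_2.
\end{equation}
For $t=t_2$ this event has probability at least $1/2$, by \eqref{eq:tail}. So $C\geq m/(4t_2)$, that is, $N\leq4t_2\leq8\max\{2t_c,A_1n\kappa\}$. Since $N\geq An\kappa$, we conclude that
\[
 t_c\geq N/16\geq8A_1n\kappa.
\]

Next let $y=\sqrt{q(\mP_{\cS})}$. By Cauchy--Schwarz, $\Tr(\mP_{\cS}\mS)\leq y\sqrt{\Tr\mS}$ and $\Tr\mP_{\cS}\leq y\sqrt m$. So \eqref{eq:gq} gives $y^2/(1+\mu y\sqrt{\Tr\mS})\leq c$. The left side increases with $y$. At $y=2\sqrt m/t_c$ it is at least $4c/3$, because $\mu\sqrt{m\Tr\mS}\leq\mu n\kappa\leq t_c$. Therefore
\begin{equation}
\label{eq:size}
 q(\mP_{\cS})\leq4m/t_c^2,\qquad\Tr\mP_{\cS}\leq2m/t_c.
\end{equation}
Taking expectations in the second bound gives $t_c\leq2N$. Then \eqref{eq:key} yields
\begin{equation}
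\label{eq:fail}
 \Delta\leq4N\,\Pro\big(\nu(\mP_{\cS})\neq g(\mP_{\cS})\big).
\end{equation}

Let $t_1=\lfloor t_c/4\rfloor\geq\max\{A_1n\kappa,N/128\}$. On $\{\tau_\epsilon\leq t_1\}$ we have $\Tr\mP_t\geq m/((1+\epsilon)t_1)>2m/t_c$ for $t\leq t_1$. Hence $\cS>t_1$ by \eqref{eq:size}, and Lemma \ref{lem:exact}(ii) gives $\nu(\mP_{\cS})=g(\mP_{\cS})$. The claim follows from \eqref{eq:tail} and \eqref{eq:fail}.

(c) Here $m=n$, and \eqref{eq:size} gives $3\mu\|\mP_{\cS}\|\Tr\mP_{\cS}\leq12\mu n^{3/2}/t_c^2$. Let $t_3=\lfloor t_c^2/(24\mu n^{3/2})\rfloor$. After enlarging $A$, the conditions $N\geq An^{3/2}$ and $t_c\geq N/16$ ensure that $t_3\geq t_2$ and $t_3/A_1\geq N^2/(An^{3/2})$. On $\{\tau_\epsilon\leq t_3\}$, \eqref{eq:stopped} gives $\lmin(\mP_{\cS})\geq1/(2t_3)\geq12\mu n^{3/2}/t_c^2$, so Lemma \ref{lem:exact}(iii) applies. The claim again follows from \eqref{eq:tail} and \eqref{eq:fail}.
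\end{IEEEproof}

\subsection{Lower Bounds}

A rule loses samples if it sometimes continues at a low index and sometimes stops at a higher one. The next lemma quantifies this loss.

\begin{lem}
\label{lem:exchange}
Let $\cT$ be feasible for \eqref{eq:problem}, and let $0<v<v'$. If the events $\{\cT_v^\nu<\cT\}$ and $\{\nu(\mP_{\cT})\geq v'\}$ each have probability at least $\pi$, then
\[
 \Exp[\cT]-N^*\geq\pi\,\frac{v'-v}{v'+v}.
\]
\end{lem}

\begin{IEEEproof}
Assume $\Exp[\cT]<\infty$, and let $\ell$ be the level of a calibrated $\nu$-rule. By Theorem \ref{thm:main}(a), $\ell(\Exp[\cT]-N^*)\geq L_\ell(\cT)-L_\ell^*$.

If $\ell\leq(v+v')/2$, continue optimally after $\cT$. By \eqref{eq:markov} and \eqref{eq:Wnu}, $L_\ell(\cT)-L_\ell^*\geq\Exp[W_\ell(\mP_{\cT})]\geq\pi(v'-\ell)$.

If $\ell>(v+v')/2$, let $\cR=\min\{\cT,\cT_v^\nu\}$. On $\{\cR<\cT\}$ we have $W_v(\mP_{\cR})=0$. So \eqref{eq:markov} with cost $v$ gives $L_\ell(\cT)-L_\ell(\cR)\geq(\ell-v)\Exp[\cT-\cR]\geq\pi(\ell-v)$. In both cases, divide by $\ell$.
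\end{IEEEproof}

This lemma leads to the following theorem, which is proved in the Appendix.

\begin{thm}
\label{thm:lower}
Let $n\geq2$ and $H\sim\cN(0,\mS)$.
\begin{enumerate}
\item[(a)] If $\kappa>1$, then $\displaystyle\liminf_{C\to0}\frac{\log\Delta}{N}\geq-\frac{6\kappa}{(\kappa-1)^2}$.
\item[(b)] There is $a>0$, depending on $\mS$, such that for all sufficiently small $C$ every feasible rule of the form $\cT=\min\{t:\Tr\mP_t\leq z\}$ satisfies $\Exp[\cT]-N^*\geq a/N$.
\end{enumerate}
\end{thm}

\subsection{Discussions}

For Gaussian regressors with $\kappa\geq2$, Theorems \ref{thm:upper}(b) and \ref{thm:lower}(a) give $\Delta=\exp(-\Theta(N/\kappa))$ as $C\to0$, with absolute constants in the exponent. In particular $\Delta>0$ for small $C$, so the identity $\nu=g$ cannot hold everywhere.

The conditional rule of \cite{YMW} is the case $z=C$ of Theorem \ref{thm:lower}(b). Retuning its threshold makes it optimum for $n=1$, up to the coin toss, but not for $n\geq2$. In absolute terms the losses are modest for Gaussian regressors. Indeed, the inverse Wishart mean $\Exp[\Tr\mP_t]=m/(t-n-1)$ shows that a fixed sample of size $\lceil N\rceil+n+1$ is feasible, so
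\begin{equation}
\label{eq:fixed}
 N\leq N^*\leq N+n+2.
\end{equation}
Optimality to first order therefore does not distinguish between rules, whereas \eqref{eq:explicit} identifies the optimum stopping time itself.

Designing the $g$-rule requires only a monotone search over the scalar $c$, as in the scalar case of \cite{YMW}. A weighted error $\Tr(\mM\mP_{\cT})$ with $\mM\succ0$ is covered by replacing $H$ with $\mM^{-1/2}H$. For the prediction error, where $\mM=\mS$, this leads to the case treated in Theorem \ref{thm:upper}(c).

\section{Conclusions}
\label{sec:conc}

We have shown that, in every dimension, the average sample number under an MSE constraint is minimized by thresholding a convex index, and that this rule is minimax among all sequential procedures under Gaussian noise. With finite second moments, the index eventually coincides with the explicit one-step gain. For sub-Gaussian regressors, using the one-step gain throughout loses exponentially few samples. We have not found a closed form for the index on the rare event where the two differ, and our analysis assumes i.i.d.\ regressors with a known law.

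\section*{Appendix: Proof of Theorem \ref{thm:lower}}

\subsection*{Part (a)}

For $\mQ\succ0$ let $\mJ_{\mQ}=\mQ(\mQ\mS+\mS\mQ)\mQ$, let $D_{\mQ}$ be the Kullback--Leibler divergence of $\cN(0,\mQ^{-1})$ from $\cN(0,\mS)$, and let $u=\sqrt{q(\mQ)/c}$. Denote by $\mP^V$ the update \eqref{eq:RLS} of $\mP$ with regressor $V$.

Differentiating \eqref{eq:def}, the derivative of $g$ at $\mP$ in a symmetric direction $\mM$ is
\[
 \Tr\big((\mP\mS+\mS\mP)\mM\big)+O(\|\mP\|^2\|\mM\|).
\]
Integrating along the segment from $\mP$ to $\mP^V$ gives
\begin{align}
 |g(\mP)-g(\mP^V)|&=O(\|\mP\|^3\|V\|^2)&&\text{for }\|\mP\|\leq1,\label{eq:step1}\\
 g(\mP)-g(\mP^V)&=u^{-3}\big(V^T\mJ_{\mQ}V+o(1)\big)&&\text{as }u\to\infty,\ u\mP\to\mQ,\label{eq:step2}
\end{align}
the latter uniformly over bounded $V$.

{\em Claim.} Fix $\mQ\succ0$ and $\delta>0$. As $c\to0$, there are events $F_c$ with $\Pro(F_c)\geq\exp(-uD_{\mQ}-o(u))$ on which $u\mP_{\cS-1}$ and $u\mP_{\cS}$ tend uniformly to $\mQ$, and
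\begin{equation}
\label{eq:land}
 c-\delta c^{3/2}\leq g(\mP_{\cS})\leq c\leq g(\mP_{\cS-1})\leq c+\delta c^{3/2}.
\end{equation}

To prove the claim we use the usual change of measure for large deviations. Let $\cR$ be the first time $g(\mP_t)\leq c(1+u^{-1/2})$. Let $\widetilde\Pro$ be the law under which the regressors are i.i.d.\ $\cN(0,\mQ^{-1})$, and let $\Lambda_t$ be the log-likelihood ratio of $\widetilde\Pro$ to $\Pro$ at time $t$. Almost surely under $\widetilde\Pro$,
\[
 t\mP_t\to\mQ,\qquad t^2g(\mP_t)\to q(\mQ),\qquad\|H_t\|^2=o(\sqrt t),\qquad\Lambda_t/t\to D_{\mQ}.
\]
Hence $\cR/u\to1$. By \eqref{eq:step1}, the step at time $\cR$ changes $g$ by $o(u^{-5/2})=o(cu^{-1/2})$, so $g(\mP_{\cR})>c$ for small $c$. Thus, for some $\eta_c\to0$, the event
\[
 F_c'=\big\{\|u\mP_{\cR}-\mQ\|\leq\eta_c,\ \ g(\mP_{\cR})>c,\ \ \Lambda_{\cR}\leq u(D_{\mQ}+\eta_c)\big\}
\]
has $\widetilde\Pro$-probability tending to $1$. It follows that $\Pro(F_c')=\widetilde\Exp[e^{-\Lambda_{\cR}}\mathbf 1_{F_c'}]\geq\exp(-uD_{\mQ}-o(u))$. On $F_c'$ we have $\cS>\cR$.

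The matrix $\mQ\mS+\mS\mQ$ has positive trace, so $\mJ_{\mQ}$ has a positive eigenvalue. Choose a closed ball of positive radius on which $0<V^T\mJ_{\mQ}V\leq\delta q(\mQ)^{3/2}/2$. Let $F_c$ be the event that $F_c'$ occurs and the $\lceil u^{2/3}\rceil$ regressors following time $\cR$ lie in this ball. The extra requirement has conditional probability $e^{-o(u)}$.

During these steps $\mU_t$ changes by $o(u)$, so $u\mP_t\to\mQ$ uniformly. By \eqref{eq:step2}, each step lowers $g$ by at most $\delta c^{3/2}$ and by at least a constant times $u^{-3}$. The total decrease is of order $u^{-7/3}$, which exceeds $cu^{-1/2}$ for small $c$. So $\cS$ occurs during these steps, and \eqref{eq:land} holds. This proves the claim.

We now choose $\mQ$. Let $V_1,V_n$ be unit eigenvectors for the largest and smallest eigenvalues of $\mS$, and put
\[
 \mE=V_1V_n^T+V_nV_1^T,\qquad\mQ=\mS^{-1/2}(\mI+\rho\mE)\mS^{-1/2},\qquad\rho_0\triangleq\frac{2\sqrt\kappa}{\kappa+1}<\rho<1.
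\]
Direct computation gives
\[
 \mQ\mS+\mS\mQ=2\mI+\rho\big(\sqrt\kappa+1/\sqrt\kappa\big)\mE,\qquad q(\mQ)\leq2m,\qquad
 D_{\mQ}=\frac{\rho^2}{1-\rho^2}+\frac12\log(1-\rho^2).
\]
Since $\rho>\rho_0$, the matrix $\mJ_{\mQ}$ has a negative eigenvalue. By \eqref{eq:step2} there are a ball $\mathcal B$, with $\pi_0=\Pro(H\in\mathcal B)>0$, and a constant $\gamma>0$ such that $g(\mP^V)\geq g(\mP)+\gamma c^{3/2}$ for all $V\in\mathcal B$, provided $c$ is small and $u\mP$ is close to $\mQ$. In \eqref{eq:def}, use the rule that takes one sample, and a second one exactly when the first regressor lies in $\mathcal B$. By \eqref{eq:gain},
\[
 \nu(\mP)\geq\frac{g(\mP)+\pi_0\big(g(\mP)+\gamma c^{3/2}\big)}{1+\pi_0}\geq g(\mP)+3\delta c^{3/2},\qquad\delta\triangleq\frac{\pi_0\gamma}{6}.
\]
The claim, with this $\mQ$ and $\delta$, shows that $\nu(\mP_{\cS})\geq v'\triangleq c+2\delta c^{3/2}$ with probability at least $\exp(-\sqrt2\,t_cD_{\mQ}-o(t_c))$.

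Apply the claim once more with $\mS^{-1}$ in place of $\mQ$, for which the divergence is zero. By Lemma \ref{lem:exact}(i), $\nu(\mP_{\cS-1})=g(\mP_{\cS-1})\leq v\triangleq c+\delta c^{3/2}$ with probability at least $e^{-o(t_c)}$. The ratio $(v'-v)/(v'+v)$ is of order $1/t_c$. Lemma \ref{lem:exchange} and \eqref{eq:tc} therefore give
\[
 \liminf_{C\to0}\frac{\log\Delta}N\geq-\sqrt2\,D_{\mQ}\geq-\frac{\sqrt2\,\rho^2}{1-\rho^2}.
\]
Let $\rho\downarrow\rho_0$. Since $\rho_0^2/(1-\rho_0^2)=4\kappa/(\kappa-1)^2$ and $4\sqrt2<6$, part (a) follows.

\subsection*{Part (b)}

The MSE of $\cT$ is positive and nondecreasing in $z$, so feasibility forces $z\to0$ as $C\to0$. In this part put
\[
 u=m/z,\qquad M=8n\|\mS\|\|\mS^{-1}\|^2,\qquad z'=z+Mu^{-2},
\]
and let $\cT'$ be the first time $\Tr\mP_t\leq z'$. By the strong law, $\cT/u\to1$ and $\cT'/u\to1$ almost surely.

We first bound the overshoot. Write $H_t=\sqrt\xi\,\mS^{1/2}\Theta$, where $\xi\sim\chi_n^2$ and $\Theta$ is an independent uniform unit vector. Fix $\Theta$ and the past, with $z<\Tr\mP_{t-1}<\infty$. By \eqref{eq:RLS}, $\Tr\mP_t$ is decreasing in $\xi$, with Lipschitz constant $\|\mS\|\|\mP_{t-1}\|^2$. So $\{\cT=t\}$ is either empty or equal to $\{\xi\geq\xi_0\}$, where $\Tr\mP_t=z$ at $\xi_0$. For $n\geq2$ the $\chi_n^2$ density is log-concave, so its hazard rate is nondecreasing and $\Exp[\xi-\xi_0\,|\,\xi\geq\xi_0]\leq n$. Hence
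\[
 \Exp[z-\Tr\mP_{\cT}\,|\,\cT,H_1,\ldots,H_{\cT-1}]\leq n\|\mS\|\|\mP_{\cT-1}\|^2.
\]
The event $\{\|\mP_{\cT-1}\|\leq2\|\mS^{-1}\|/u\}$ has probability tending to $1$. On it, Markov's inequality gives
\begin{equation}
\label{eq:over}
 \Pro\big(z-\Tr\mP_{\cT}<Mu^{-2}\,\big|\,\cT,H_1,\ldots,H_{\cT-1}\big)\geq1/2.
\end{equation}
The same holds with $(z',\cT')$ in place of $(z,\cT)$.

Next we isolate the part of $g$ that the trace does not determine. Let
\[
 d(\mP)\triangleq q(\mP)-\frac{(\Tr\mP)^2}m=q\Big(\mP-\frac{\Tr\mP}{m}\,\mS^{-1}\Big).
\]
This is a positive semidefinite quadratic form on symmetric matrices. It vanishes only on multiples of $\mS^{-1}$, so it is nonzero for $n\geq2$. By \eqref{eq:gq}, $g(\mP)=q(\mP)+O(\|\mP\|^3)$. Hence there is a constant $M_1$ such that, for large $u$,
\begin{equation}
\label{eq:window}
 |u^3g(\mP)-mu-u^3d(\mP)|\leq M_1\qquad\text{whenever }\mP\succ0,\ |\Tr\mP-z|\leq Mu^{-2}.
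\end{equation}

Anscombe's theorem \cite{Anscombe52} states that the central limit theorem for i.i.d.\ sums remains valid at random times $\cR$ with $\cR/u\to1$ in probability. By this theorem and the delta method, $\sqrt u\,(\cR\mP_{\cR}-\mS^{-1})$ converges in law to a Gaussian symmetric matrix with full support. Since $d(\mP_{\cR})=\cR^{-2}d(\cR\mP_{\cR}-\mS^{-1})$, the variable $u^3d(\mP_{\cR})$ converges in law to a finite variable $\zeta$ with unbounded support. We use this for $\cR=\cT'$ and $\cR=\cT-1$. Moreover, $\|\mP_{\cT}-\mP_{\cT-1}\|\leq\|\mP_{\cT-1}\|^2\|H_{\cT}\|^2=o(u^{-3/2})$ almost surely, and $\sqrt d$ is a seminorm. Therefore
\begin{equation}
\label{eq:close}
 u^3\big(d(\mP_{\cT})-d(\mP_{\cT-1})\big)\to0\quad\text{in probability}.
\end{equation}

Choose $M_2$ with $\Pro(\zeta\geq M_2)\leq1/8$, and set $v=(mu+M_1+M_2)u^{-3}$ and $v'=v+u^{-3}$. By \eqref{eq:over} for $\cT'$ and Lemma \ref{lem:exact}(i), for large $u$ the following hold together with probability at least $1/4$:
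\[
 z<\Tr\mP_{\cT'}\leq z',\qquad u^3d(\mP_{\cT'})\leq M_2,\qquad\nu(\mP_{\cT'})=g(\mP_{\cT'}).
\]
On this event, \eqref{eq:window} gives $\cT_v^\nu\leq\cT'<\cT$.

On the other hand, the event $\{u^3d(\mP_{\cT-1})>2M_1+M_2+2\}$ has probability bounded away from zero, and it is determined by the variables conditioned on in \eqref{eq:over}. By \eqref{eq:over}, \eqref{eq:close} and \eqref{eq:window}, we have $\nu(\mP_{\cT})\geq g(\mP_{\cT})\geq v'$ with probability bounded away from zero.

Lemma \ref{lem:exchange} now gives $\Exp[\cT]-N^*\geq a'/u$ for a constant $a'>0$ and all large $u$. By \eqref{eq:JW}, $z\geq m/\Exp[\cT]$, that is, $u\leq\Exp[\cT]$. Either $\Exp[\cT]-N^*\geq1$, or $u\leq N+n+3$ by \eqref{eq:fixed}. In both cases $\Exp[\cT]-N^*\geq a/N$ for small $C$, which completes the proof.

\end{document}
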